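\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\tv{d_{\mathrm{TV}}}
\def\hs{\mathrm{HS}}
\def\op{\mathrm{op}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Distances between random points in convex bodies]{Sharp limit theorems for the distances between random points in isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $m$ independent uniform points in an arbitrary isotropic convex body in $\R^n$. We show that the array of their Euclidean distances, centred and scaled, is within $C\sqrt{m^3/n}$ in total variation of the array $(\xi_i+\xi_j+G_{ij})$. Here $\xi_i$ is the radial fluctuation of the $i$-th point and the $G_{ij}$ are independent standard Gaussians. For large $m$ and $n$ a matching lower bound holds in every such body, so the approximation is valid exactly when $m=o(n^{1/3})$. For $l_p^n$-balls we deduce a joint central limit theorem with the same rate, uniformly in $1\le p\le\infty$. For two points we also obtain a Berry--Esseen bound on the boundary. The proof uses the recently established Kannan--Lov\'asz--Simonovits inequality.
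\end{abstract}

\maketitle

\section{Introduction, notation and results}

Independent random points in a high-dimensional isotropic convex body are almost equidistant. It is natural to ask how their distances fluctuate, and how much of the shape of the body these fluctuations retain.

For two points in a Euclidean ball the fluctuations are Gaussian. This was shown by Hammersley \cite{H}, and Lord \cite{L} treated other rotationally invariant laws. Recently, Alonso-Guti\'errez, Mart\'in Go\~ni and Prochno \cite[Theorems 1.1 and 1.2]{AMP} proved a central limit theorem (CLT) for the distance between two points in the $l_p^n$-ball $B_p^n$ or on its boundary. Their theorem gives convergence in distribution for fixed $p$, without a rate.

We strengthen this CLT in three ways. The $l_p^n$-ball is replaced by any isotropic convex body. The number of points may grow with the dimension. The approximation holds in total variation, with the optimal rate. The large deviation principles of \cite{AMP} are not considered here.

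A convex body $K\subset\R^n$ is \emph{isotropic} if a uniform point in $K$ has mean zero and identity covariance. Every convex body has an isotropic affine image, and a dilate of $B_p^n$ is isotropic. For independent uniform points $X_1,\dots,X_m$ in an isotropic body $K$, put
\[
\Delta_{ij}:=\sqrt2\,\bigl(|X_i-X_j|-\sqrt{2n}\bigr),\qquad
\xi_i:=\xi(X_i),\quad\text{where }\ \xi(x):=\frac{|x|^2-n}{2\sqrt n}
\]
and $|\cdot|$ is the Euclidean norm. Throughout, $G_i$ and $G_{ij}$ are independent standard Gaussian variables, independent of the points, and $c,C$ are positive universal constants.

\subsection{Limit theorems for convex bodies}

Our main result determines the order of the total variation distance
\[
\mathsf d(K,m):=\tv\Bigl((\Delta_{ij})_{1\le i<j\le m},\ (\xi_i+\xi_j+G_{ij})_{1\le i<j\le m}\Bigr).
\]

\begin{theorem}\label{ThmMain}
Let $K\subset\R^n$ be an isotropic convex body and let $m\ge2$.
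\begin{itemize}
\item[(i)] We have $\mathsf d(K,m)\le C\sqrt{m^3/n}$.
\item[(ii)] If $m,n\ge C$, then $\mathsf d(K,m)\ge c\min\{1,\sqrt{m^3/n}\}$.
\item[(iii)] If $n\to\infty$ and $m^3/n\to\infty$, then $\mathsf d(K,m)\to1$ uniformly in $K$.
\end{itemize}
\end{theorem}

Thus the joint law of all distances between $o(n^{1/3})$ points depends on $K$, asymptotically, only through the law of $|X_1|$. For two points we can also treat the boundary.

\begin{theorem}\label{ThmTwo}
Let $K\subset\R^n$ be an isotropic convex body. Let $X,Y$ be independent, and either both uniform in $K$ or both distributed according to the cone measure on $\partial K$. Put $\Delta=\sqrt2(|X-Y|-\sqrt{2n})$. Then
\[
\sup_{t\in\R}\bigl|\P(\Delta\le t)-\P(\xi_1+\xi_2+G_{12}\le t)\bigr|\le\frac C{\sqrt n},
\]
where in both cases $\xi_1,\xi_2$ come from uniform points in $K$. Along a sequence of such bodies with $n\to\infty$, the variable $\Delta$ has a Gaussian limit if and only if $\xi_1\overset d\to N(0,s^2)$ for some $s\ge0$. The limit is then $N(0,1+2s^2)$.
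\end{theorem}

The condition on $\xi_1$ can fail; see Section \ref{SecPrev}.

\subsection{Central limit theorems for $l_p^n$-balls}

For $1\le p<\infty$ let $g$ have density proportional to $e^{-|x|^p/p}$. For $p=\infty$ let $g$ be uniform on $[-1,1]$, and read $1/p$ as $0$. Set
\[
c_p:=\sqrt{2\E g^2},\qquad
s_p^2:=\frac14\Bigl(\frac{\E g^4}{(\E g^2)^2}-1\Bigr)-\frac1p,\qquad
\sigma_p^2:=\frac{c_p^2}4(1+2s_p^2).
\]
The constants $c_p$ and $\sigma_p$ agree with those of \cite{AMP}; for instance, $\sigma_\infty^2=7/30$. For points $Y_1,\dots,Y_m$ write $D_{ij}:=n^{1/p-1/2}|Y_i-Y_j|$.

\begin{theorem}\label{ThmLp}
Let $1\le p\le\infty$. The following bounds hold with $C$ independent of $p$.
\begin{itemize}
\item[(i)] If $Y_1,\dots,Y_m$ are independent and uniform in $B_p^n$, then
\[
\tv\Bigl(\bigl(\sqrt n(D_{ij}-c_p)\bigr)_{i<j},\ \frac{c_p}2\bigl(s_pG_i+s_pG_j+G_{ij}\bigr)_{i<j}\Bigr)\le C\sqrt{\frac{m^3}n}.
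\]
\item[(ii)] If $Y_1,Y_2$ are independent, and both uniform in $B_p^n$ or both cone-distributed on $\partial B_p^n$, then
\[
\sup_{t\in\R}\bigl|\P\bigl(\sqrt n(D_{12}-c_p)\le t\bigr)-\P(\sigma_pG_1\le t)\bigr|\le\frac C{\sqrt n}.
\]
\end{itemize}
\end{theorem}

Part (ii) contains both central limit theorems of \cite{AMP}.

Section \ref{SecPrelim} lists the known results that we use, and Section \ref{SecPrev} compares our theorems and method with earlier work. Section \ref{SecIBP} proves an approximate Gaussian integration by parts formula for the squared distances. Section \ref{SecEnt} converts such formulas into entropy bounds. The three theorems are proved in Section \ref{SecCLT}.

\section{Notation and preliminaries}\label{SecPrelim}

\subsection{General notation}

We write $\|\cdot\|_\op$ and $\|\cdot\|_\hs$ for the operator and Hilbert--Schmidt norms, and $\|V\|_q=(\E|V|^q)^{1/q}$. The constants $c_q,C_q$ depend only on $q\in[2,\infty)$. The class $C_b^1$ consists of the bounded $C^1$ functions with bounded gradient, and $H^1$ is the usual Sobolev space.

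For probability laws $P,Q$, let $H(P\,\|\,Q)$ be the relative entropy. The Hellinger distance is defined by $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We use the same symbols for random vectors. Recall that
\begin{equation}\label{EqHell}
d_H^2\le\tv\le\sqrt2\,d_H,\qquad 2d_H^2\le H,
\end{equation}
and that $d_H^2$ is jointly convex and subadditive over products.

\subsection{Probabilistic aspects of convex bodies}

We rely on the solution of the Kannan--Lov\'asz--Simonovits conjecture \cite{KLS}. We quote it from the preprint of Bizeul, Klartag and Lehec \cite{BKL}, which builds on work of Song and Zhang; see also \cite{BK}.

\begin{lemma}[KLS inequality]
There is a universal constant $\kappa$ such that $\Var f(X)\le\kappa\,\E|\nabla f(X)|^2$ for every isotropic log-concave random vector $X$ and every locally Lipschitz $f$.
\end{lemma}

A standard consequence (see \cite{Mil}) is
\begin{equation}\label{EqPq}
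\|f(X)-\E f(X)\|_q\le C_q\|\nabla f(X)\|_q .
\end{equation}
In particular, for a matrix $A$ and an independent copy $Y$ of $X$,
\begin{equation}\label{EqMom}
\|AX\|_q\le C_q\|A\|_\hs,\qquad \|\xi(X)\|_q\le C_q,\qquad \|\langle X,Y\rangle\|_q\le C_q\sqrt n .
\end{equation}
For a unit vector $\theta$, the density of $\langle X,\theta\rangle$ is at most $1$ \cite[Lemma 5.5]{LV}.

An isotropic body satisfies $B_2^n\subset K\subset(n+1)B_2^n$ \cite{KLS}. Its surface area is therefore at most $n$ times its volume. A uniform point in $K$ can be written as $U^{1/n}\Theta$, where $U$ is uniform on $[0,1]$ and $\Theta\in\partial K$ is independent of $U$. The law of $\Theta$ is the \emph{cone measure}.

\begin{lemma}[Schechtman and Zinn \cite{SZ}]\label{LemSZ}
Let $p<\infty$ and let $g_1,\dots,g_n$ be independent copies of $g$, independent of $U$. Then $U^{1/n}(g_1,\dots,g_n)/(\sum_i|g_i|^p)^{1/p}$ is uniform in $B_p^n$.
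\end{lemma}

\subsection{The heat semigroup}

Let $K$ be isotropic with smooth boundary and let $X$ be uniform in $K$. Let $L$ be the Neumann Laplacian on $K$ and $P_t=e^{tL}$. Convexity of $K$ has two classical consequences. First, $P_t$ does not increase Lipschitz constants \cite{W}. Second, smooth functions with vanishing normal derivative satisfy
\begin{equation}\label{EqReilly}
\E\|\nabla^2f(X)\|_\hs^2\le\E(Lf(X))^2,
\end{equation}
see \cite[Section 3.1]{Gr}.

Let $v_t=(P_tx_1,\dots,P_tx_n)$ and let $J_t$ be its Jacobian matrix. The function $\langle\theta,v_t\rangle$ is centred and $|\theta|$-Lipschitz, so $\|J_t\|_\op\le1$ everywhere. The spectral gap of $-L$ is at least $1/\kappa$. Hence the spectral theorem gives
\begin{equation}\label{EqSpec}
\|\langle\theta,v_t(X)\rangle\|_2\le e^{-t/\kappa}|\theta|,\qquad
\E\|J_t(X)\|_\hs^2\le ne^{-2t/\kappa},\qquad
\E|Lv_t(X)|^2\le\frac nt .
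\end{equation}
Interpolating the first two bounds with \eqref{EqPq} and with $\|J_t\|_\hs\le\sqrt n$, respectively, we obtain
\begin{equation}\label{EqDecay}
\begin{gathered}
\|\langle\theta,v_t(X)\rangle\|_q\le C_qe^{-c_qt}|\theta|,\\
\|v_t(X)\|_q+\bigl\|\,\|J_t(X)\|_\hs\bigr\|_q\le C_qe^{-c_qt}\sqrt n .
\end{gathered}
\end{equation}

\subsection{Optimal transport}

We use Caffarelli's contraction theorem \cite{Ca}, in the form given in \cite{CP}, together with the change of variables formula of \cite{Mc}.

\begin{lemma}\label{LemCaff}
Let $\nu,\pi$ be smooth positive probability densities on $\R^N$ with finite second moments. Suppose that $-\nabla^2\log\nu\preceq\alpha I$ and $-\nabla^2\log\pi\succeq\alpha'I$ for some $\alpha,\alpha'>0$. Then the Brenier map $T$ from $\nu$ to $\pi$ is Lipschitz. Almost everywhere, $\nabla T$ is symmetric positive definite and $\nu=\pi(T)\det\nabla T$.
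\end{lemma}

\section{Previous results and comparison}\label{SecPrev}

The proof in \cite{AMP} uses Lemma \ref{LemSZ} to write the distance as a function of five sums of independent variables. The same representation underlies the limit theorems for norms in \cite{KPT}. A general convex body has no such representation.

For general isotropic log-concave vectors, Jiang, Lee and Vempala \cite{JLV} conjectured that $\langle X,Y\rangle/\sqrt n$ is within $C/\sqrt n$ of a Gaussian in the quadratic Wasserstein distance. Liu \cite{Liu} derived this from estimates of Letwin \cite{Le}. That result concerns a single inner product. To treat distances one needs the joint law of the inner products and the norms.

For many points, the threshold $m\asymp n^{1/3}$ was found for Gaussian Gram matrices by Bubeck, Ding, Eldan and R\'acz \cite{BDER} and by Jiang and Li \cite{JL}. Bubeck and Ganguly \cite{BG} extended it, up to logarithms, to points with independent identically distributed log-concave coordinates. Theorem \ref{ThmMain} assumes no independence or symmetry of the coordinates, and it loses no logarithm.

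Several ingredients of the proof are borrowed.
\begin{itemize}
\item Integration by parts through the inverse of a generator is the usual way to construct Stein kernels \cite{NP,CFP}. The kernel obtained in this way is not accurate enough for us, and Section \ref{SecIBP} corrects it.
\item Entropy was bounded in terms of Stein kernels in \cite{LNP}, with a logarithmic factor. To avoid that factor we adapt the transport computation of Cordero-Erausquin \cite{CE}.
\item Our target law is a mixture of Gaussians. We handle it by an iteration whose key step is a discrete analogue of Verd\'u's relation between entropy and mismatched estimation \cite{V}. We also use a Gaussian linearisation as in \cite{BB}.
\item The lower bound uses a version of the triangle statistic of \cite{BDER}.
\end{itemize}

Two examples show that the two-point statements cannot be improved. First, a dilate of $B_\infty^n\cap\sqrt{n/3}\,B_2^n$ is isotropic, by symmetry. For this body the classical CLT shows that $\xi_1$ tends to a negative multiple of $|G_1|-\E|G_1|$. By Theorem \ref{ThmTwo}, the distance has no Gaussian limit.

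Second, for the cube, $nD_{12}^2$ is a sum of $n$ independent identically distributed non-lattice variables with third central moment $704/945$. The one-term Edgeworth expansion gives $\P(D_{12}\le c_\infty)-\frac12\sim c/\sqrt n$. So the rate in Theorem \ref{ThmLp}(ii) is optimal.

\section{Integration by parts for the distances}\label{SecIBP}

In this section $K$ is isotropic with smooth boundary.

\subsection{Two points}

Let $X,Y$ be independent and uniform in $K$. Put $Z(x,y)=\langle x,y\rangle/\sqrt n$ and
\[
a(x,y):=\frac1{\sqrt n}\int_0^\infty J_t(x)^Tv_t(y)\,dt,\qquad
\cA\Psi:=\langle a(x,y),\nabla_x\Psi\rangle+\langle a(y,x),\nabla_y\Psi\rangle .
\]

\begin{lemma}\label{LemA}
For $\Psi\in H^1(K\times K)$, $x\in K$ and $\theta\in\R^n$,
\begin{equation}\label{EqA}
\E[Z\Psi]=\E[\cA\Psi],\qquad \|\langle a(x,Y),\theta\rangle\|_q\le\frac{C_q|\theta|}{\sqrt n}.
\end{equation}
Moreover,
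\[
\cA Z=1+\gamma(x)+\gamma(y)+R(x,y),
\]
where $\|R\|_q\le C_q/\sqrt n$, and $\gamma\in H^1(K)$ satisfies $\E\gamma=0$, $|\gamma|\le C$ and $\|\nabla\gamma\|_2\le C$.
\end{lemma}

\begin{proof}
The function $Z_t=\langle v_t(x),v_t(y)\rangle/\sqrt n$ solves the Neumann heat equation on $K\times K$, starts at $Z$ and tends to $0$. Hence
\[
\E[Z\Psi]=\int_0^\infty\E\langle\nabla Z_t,\nabla\Psi\rangle\,dt=\E[\cA\Psi].
\]
The bound in \eqref{EqA} follows by applying \eqref{EqDecay} to $\langle J_t(x)\theta,v_t(Y)\rangle$, since $|J_t(x)\theta|\le|\theta|$.

We have $\cA Z=\Gamma(x,y)+\Gamma(y,x)$, where
\[
\Gamma(x,y)=\frac1n\int_0^\infty\langle v_t(y),J_t(x)y\rangle\,dt .
\]
Let $\gamma(x)=\E\Gamma(x,Y)-\frac12$. Since $\E\cA Z=\E Z^2=1$, the function $\gamma$ is centred. The gradient in $y$ of the integrand has length at most $|J_t(x)y|+|v_t(y)|$. By \eqref{EqMom} and \eqref{EqDecay}, its $L^q$-norm is at most $C_qe^{-c_qt}\sqrt n$. Applying \eqref{EqPq} in the variable $y$ gives $\|\Gamma(X,Y)-\frac12-\gamma(X)\|_q\le C_q/\sqrt n$. This proves the bound on $R$.

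Finally, put $\Sigma_t=\E[Yv_t(Y)^T]$. By \eqref{EqSpec}, $\|\Sigma_t\|_\op\le e^{-t/\kappa}$. Also,
\[
\gamma+\frac12=\frac1n\int_0^\infty\Tr(\Sigma_tJ_t)\,dt=\frac1n\int_0^\infty\dv(\Sigma_tv_t)\,dt .
\]
The first expression is at most $\kappa$ in absolute value. For the second, Cauchy--Schwarz, \eqref{EqReilly} and \eqref{EqSpec} give
\[
\E|\nabla\dv(\Sigma_tv_t)|^2\le n\sum_{i=1}^n\E\|\nabla^2(\Sigma_tv_t)_i\|_\hs^2\le n\,\E|\Sigma_tLv_t|^2\le\frac{n^2e^{-2t/\kappa}}t .
\]
Taking square roots and integrating in $t$ yields $\|\nabla\gamma\|_2\le C$.
\end{proof}

The next lemma shows that $\gamma$ is of order $n^{-1/2}$ in a weak sense, and that $\gamma^2$ is of that order in $L^2$.

\begin{lemma}\label{LemGamma}
There are a function $\rho$ and a vector field $b$ on $K$, with $\|\rho\|_q\le C_q/\sqrt n$ and $|b(x)|\le C|x|/n$, such that
\begin{equation}\label{EqB}
\E[\gamma f]=\E[\rho f+\langle b,\nabla f\rangle],\qquad f\in H^1(K).
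\end{equation}
Moreover, $\E\gamma^4\le C/n$.
\end{lemma}

\begin{proof}
Apply \eqref{EqA} to $\Psi=f(x)Z$ and integrate in $y$. This gives \eqref{EqB} with
\[
\rho(x)=\frac{|x|^2}n-1-\E R(x,Y),\qquad b(x)=-\E[Z(x,Y)a(x,Y)].
\]
The bound on $\rho$ follows from \eqref{EqMom} and Lemma \ref{LemA}. The bound on $b$ follows from \eqref{EqA} and Cauchy--Schwarz.

Now take $f=\gamma^3$, so that $\E\gamma^4=\E[\rho\gamma^3]+3\E[\gamma^2\langle b,\nabla\gamma\rangle]$. On $\{|x|\le2\sqrt n\}$ we have $|b|\le C/\sqrt n$. The complement has probability at most $C/n^2$ by \eqref{EqMom}, so $\|b\mathbf 1_{\{|x|>2\sqrt n\}}\|_2\le C/n$. Using $|\gamma|\le C$ and $\|\nabla\gamma\|_2\le C$, we get
\[
\E\gamma^4\le\frac C{\sqrt n}(\E\gamma^4)^{1/2}+\frac Cn ,
\]
which proves the claim.
\end{proof}

\subsection{Many points}

Let $N=\binom m2$, and index the coordinates of $\R^N$ by pairs $e=\{i,j\}$. Define $B:\R^m\to\R^N$ by $(Bu)_e=u_i+u_j$. Then $\|B\|_\op^2\le2m$. With $\xi=(\xi_1,\dots,\xi_m)$ and $Z_e=Z(X_i,X_j)$, the normalised squared distances are
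\[
S_e:=\frac{|X_i-X_j|^2-2n}{2\sqrt n}=(B\xi)_e-Z_e .
\]
For a function $F$ on $\R^N\times\R^m$, we denote its two partial gradients by $\nabla_sF$ and $\nabla_uF$.

\begin{proposition}\label{PropIBP}
Let $n\ge C$ and $2\le m\le n^{1/3}$. There is a probability $\P'\le2\P$, with $\tv(\P,\P')\le Cm/n$, under which $X_1,\dots,X_m$ are independent and
\begin{equation}\label{EqIBP}
\E'\bigl[(S-B\xi+d)F(S,\xi)\bigr]=\E'\bigl[(I-\Lambda+r)\nabla_sF(S,\xi)+r'\nabla_uF(S,\xi)\bigr]
\end{equation}
for all $F\in C_b^1$. Here the vector $d$ and the matrices $\Lambda,r,r'$ are functions of the points, with the following properties:
\begin{itemize}
\item $\|\Lambda\|_\op\le1/4$ holds $\P'$-almost surely;
\item $\E'\bigl[|d|^2+\|\Lambda\|_\hs^2+\|r'\|_\hs^2\bigr]\le Cm^2/n$;
\item $\|r_{ef}\|_q\le C_q/\sqrt n$ for all $e,f$, and $r_{ef}=0$ if $e\cap f=\emptyset$.
\end{itemize}
\end{proposition}

\begin{proof}
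For $e=\{i,j\}$, let $\cA_e$ be the operator $\cA$ acting on $(x_i,x_j)$. Put
\begin{gather*}
\gamma_e=\gamma(X_i)+\gamma(X_j),\qquad \rho_e=\rho(X_i)+\rho(X_j),\\
\cB_e=\langle b(X_i),\nabla_{x_i}\rangle+\langle b(X_j),\nabla_{x_j}\rangle .
\end{gather*}
Let $\Psi\in H^1(K^m)$ be bounded, and write $Z_e\Psi=Z_e(1-\gamma_e)\Psi+\gamma_eZ_e\Psi$. Apply \eqref{EqA} to the first term and \eqref{EqB} to the second. We obtain
\begin{equation}\label{EqL}
\E[(Z_e-d_e^0)\Psi]=\E[\cL_e\Psi],
\end{equation}
where
\[
\cL_e=(1-\gamma_e)\cA_e+Z_e\cB_e,\qquad d_e^0=-\cA_e\gamma_e+\rho_eZ_e+\cB_eZ_e .
\]

We estimate these terms with the bound in \eqref{EqA}. It applies to $\langle a(X_i,X_j),\theta\rangle$ whenever $\theta$ is a function of the points other than $X_j$.

The choice $\theta=X_l/\sqrt n$ with $l\ne j$ shows that $\cA_e\xi_i$ and $\cA_eZ_f$, for $f\ne e$, have $L^q$-norm at most $C_q/\sqrt n$. By the bound on $b$, so do $\cB_e\xi_i$ and all $\cB_eZ_f$. The choice $\theta=\nabla\gamma(X_i)$ gives $\|\cA_e\gamma_e\|_2\le C/\sqrt n$, and therefore $\|d_e^0\|_2\le C/\sqrt n$. For the remaining term, Lemma \ref{LemA} gives
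\[
(1-\gamma_e)\cA_eZ_e=1-\gamma_e^2+(1-\gamma_e)R(X_i,X_j).
\]

Define $\Lambda=\operatorname{diag}(\gamma_e^2)$, and define $r,r'$ by
\[
-\cL_eS_f=(I-\Lambda+r)_{ef},\qquad -\cL_e\xi_l=r'_{el}.
\]
By the estimates above and H\"older's inequality, every entry of $r$ and $r'$ has $L^q$-norm at most $C_q/\sqrt n$. Clearly $r_{ef}=0$ if $e\cap f=\emptyset$, and $r'_{el}=0$ if $l\notin e$. Lemma \ref{LemGamma} gives $\E\|\Lambda\|_\hs^2\le Cm^2/n$.

It remains to remove the set where $\gamma$ is large. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Let
\[
\chi(x)=\chi_0(\gamma(x))\,\chi_0\bigl(|x|/\sqrt n-1\bigr),\qquad \chi_i=\chi(X_i).
\]
Then $\E\chi^2\ge1-C/n$, by Lemma \ref{LemGamma} and \eqref{EqMom}. Also $\|\nabla\chi\|_2\le C$, and $\nabla\chi=0$ on $\{|x|>2\sqrt n\}$. Hence \eqref{EqA} and the bound on $b$ give $\|\cL_e\chi_i\|_2\le C/\sqrt n$.

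Let $\P'$ have density $\prod_i(\chi_i^2/\E\chi^2)$ with respect to $\P$. For large $n$ this density is at most $2\prod_i\chi_i^2$, and $\tv(\P,\P')\le Cm/n$. Apply \eqref{EqL} to $\Psi=F(S,\xi)\prod_i\chi_i^2$. Since $(S-B\xi)_e=-Z_e$, this gives \eqref{EqIBP} with
\[
d_e=d_e^0+2\sum_{i\in e}\frac{\cL_e\chi_i}{\chi_i}.
\]
The density cancels the denominators, so $\E'd_e^2\le C/n$. Finally, $|\gamma_e|\le\frac12$ holds $\P'$-almost surely.
\end{proof}

\section{An entropy bound for Gaussian mixtures}\label{SecEnt}

The result of this section does not involve convex bodies. Here $S$, $\xi$ and $B$ are general, and $G,G'$ are standard Gaussian vectors in $\R^N$.

\begin{proposition}\label{PropEnt}
Let $\xi\in\R^m$ be a bounded random vector with independent coordinates. Let $B$ be an $N\times m$ matrix with $\|B\|_\op\le\beta$, where $\beta>0$. Let $S=S_0+\delta G'$, where $\delta>0$, $S_0$ is bounded, and $G'$ is independent of $(S_0,\xi)$. Suppose that
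\begin{equation}\label{EqHyp}
\E\bigl[(S-B\xi+d)F(S,\xi)\bigr]=\E\bigl[(I+\cE)\nabla_sF(S,\xi)+\cE'\nabla_uF(S,\xi)\bigr]
\end{equation}
for all $F\in C_b^1$, where $d,\cE,\cE'$ are square integrable and $\|\cE\|_\op\le\frac12$. Then, for $G$ independent of $\xi$,
\[
H(S\,\|\,B\xi+G)\le C\,\E\bigl[|d|^2+\|\cE\|_\hs^2+\beta^2\|\cE'\|_\hs^2\bigr].
\]
\end{proposition}

\begin{proof}
Replacing $(\xi,B,\cE')$ by $(4\beta\xi,B/(4\beta),4\beta\cE')$, we may assume that $\beta=\frac14$. Put $S^*=B\xi+G$.

We condition on noisy observations of $\xi$. The density $\omega(t)=\cos^2(\pi t/2)\mathbf 1_{[-1,1]}(t)$ is $C^1$ and has Fisher information $\pi^2\le10$. Let $O_1,O_2,\dots$ be obtained by adding to $\xi$ independent vectors with density $\omega^{\otimes m}$, independent of everything else. For $k\ge1$ write $O=(O_1,\dots,O_k)$. Let $\nu_o$ and $\pi_o$ be the conditional densities of $S$ and $S^*$ given $O=o$, and set
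\[
H_k:=H\bigl((S,O)\,\|\,(S^*,O)\bigr)=\E H(\nu_O\,\|\,\pi_O).
\]
Define
\[
\hat u(s,o)=\E[\xi\mid S=s,O=o],\qquad \bar u(s,o)=\E[\xi\mid S^*=s,O=o],
\]
and $M_k=\E|\hat u(S,O)-\bar u(S,O)|^2$. Both conditional means lie in $o_1+[-1,1]^m$, so $M_k\le4m$.

\medskip\noindent\emph{Step 1: $\pi_o$ is strongly log-concave.}
Given $O=o$, the law $\lambda_o$ of $\xi$ is a product of measures carried by intervals of length $2$. Given also $S^*=s$, it is $\lambda_{o,s}(du)\propto e^{-|s-Bu|^2/2}\lambda_o(du)$. We claim that
\begin{equation}\label{EqSubG}
\log\int e^{\langle\theta,u-\bar u(s,o)\rangle}\lambda_{o,s}(du)\le|\theta|^2,\qquad\theta\in\R^m .
\end{equation}

Put $Q=\frac12I-B^TB$, so that $0\preceq Q\preceq\frac12I$. Then $\lambda_{o,s}(du)\propto e^{\langle Qu,u\rangle/2}\lambda'(du)$, where $\lambda'$ is a product probability on the same intervals. The logarithmic Laplace transform $\Phi$ of $\lambda'$ satisfies $\nabla^2\Phi\preceq I$. Since $|\theta+Q^{1/2}y|^2\le2|\theta|^2+|y|^2$, the function
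\[
(\theta,y)\mapsto\exp\bigl(\Phi(\theta+Q^{1/2}y)-|\theta|^2-|y|^2/2\bigr)
\]
is log-concave. Its integral in $y$ is a constant multiple of $e^{-|\theta|^2}\int e^{\langle\theta,u\rangle}\lambda_{o,s}(du)$, which is log-concave by Pr\'ekopa's theorem. Comparing its logarithm with the tangent plane at $\theta=0$ proves \eqref{EqSubG}.

It follows that, for all $s,w\in\R^N$,
\begin{equation}\label{EqConc}
\begin{aligned}
\log\frac{\pi_o(s+w)}{\pi_o(s)}
&=\log\int e^{-\langle s-Bu,w\rangle-|w|^2/2}\lambda_{o,s}(du)\\
&\le-\langle s-B\bar u(s,o),w\rangle-\frac{|w|^2}4 .
\end{aligned}
\end{equation}
In particular, $-\nabla^2\log\pi_o\succeq\frac12I$.

\medskip\noindent\emph{Step 2: conditional integration by parts.}
Let $\ell_o(u)=\prod_{l\le k}\omega^{\otimes m}(o_l-u)$. The conditional expectation $\E_o$ given $O=o$ is obtained by weighting with $\ell_o(\xi)$ and normalising. Taking $F=f(s)\ell_o(u)$ in \eqref{EqHyp} gives
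\begin{equation}\label{EqCond}
\E_o[(S-B\xi+d_o)f(S)]=\E_o[(I+\cE)\nabla f(S)],\qquad d_o:=d-\cE'\nabla\log\ell_o(\xi).
\end{equation}
The vector $\nabla\log\ell_O(\xi)$ depends only on the added noise. It is centred and has covariance at most $10kI$. Therefore
\[
\E|d_O|^2\le\E|d|^2+10k\,\E\|\cE'\|_\hs^2 .
\]
Under $\E_o$ the vector $S$ has a density and Gaussian tails. Truncation and mollification therefore extend \eqref{EqCond} to all Lipschitz $f$, for almost every $o$.

\medskip\noindent\emph{Step 3: transport.}
The density $\nu_o$ is the convolution of a compactly supported law with $N(0,\delta^2I)$. Hence $-\nabla^2\log\nu_o\preceq\delta^{-2}I$. Let $T(s)=s+w(s)$ be the Lipschitz map from $\nu_o$ to $\pi_o$ given by Lemma \ref{LemCaff}. Use \eqref{EqConc}, and then apply \eqref{EqCond} to the coordinates of $w$:
\begin{align*}
H(\nu_o\,\|\,\pi_o)
&\le\E_o\Bigl[\log\det\nabla T-\langle S-B\bar u,w\rangle-\tfrac14|w|^2\Bigr]\\
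&=\E_o\Bigl[\log\det\nabla T-\langle I+\cE,\nabla T-I\rangle_\hs\Bigr]\\
&\qquad+\E_o\Bigl[\langle d_o-B(\hat u-\bar u),w\rangle-\tfrac14|w|^2\Bigr].
\end{align*}
All functions here are evaluated at $S$.

Let $A$ be the symmetric part of $I+\cE$. Its eigenvalues lie in $[\frac12,\frac32]$. Since $\nabla T$ is symmetric positive definite, $\log\det(A\nabla T)\le\Tr(A\nabla T)-N$. So the first integrand on the right is at most
\[
\Tr A-N-\log\det A\le\|\cE\|_\hs^2,
\]
where we used $x-\log(1+x)\le x^2$ for $|x|\le\frac12$. The second integrand is at most $|d_o-B(\hat u-\bar u)|^2\le2|d_o|^2+\frac18|\hat u-\bar u|^2$. Averaging over $o$ gives
\begin{equation}\label{EqHk}
H_k\le k\eta+\tfrac18M_k,\qquad \eta:=\E\bigl[2|d|^2+\|\cE\|_\hs^2+20\|\cE'\|_\hs^2\bigr].
\end{equation}
In particular, $H_k\le k\eta+m/2$.

\medskip\noindent\emph{Step 4: iteration.}
By the chain rule, $H_{k+1}-H_k$ is the average of $H(P_{s,o}\,\|\,P^*_{s,o})$ over the law of $(S,O)$. Here $P_{s,o}$ and $P^*_{s,o}$ are the laws of $O_{k+1}$ given $(S,O)=(s,o)$ and given $(S^*,O)=(s,o)$. Their means are $\hat u$ and $\bar u$.

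The law $P^*_{s,o}$ equals $\lambda_{o,s}*\omega^{\otimes m}$. By \eqref{EqSubG} and Hoeffding's lemma, its centred logarithmic Laplace transform is at most $2|\theta|^2$. The variational formula for entropy gives
\[
H(P_{s,o}\,\|\,P^*_{s,o})\ge\sup_\theta\bigl(\langle\theta,\hat u-\bar u\rangle-2|\theta|^2\bigr)=\tfrac18|\hat u-\bar u|^2 .
\]
Thus $\frac18M_k\le H_{k+1}-H_k$, and \eqref{EqHk} becomes $2H_k\le k\eta+H_{k+1}$. Since $H_k$ grows at most linearly in $k$, iteration yields
\[
H(S\,\|\,S^*)\le H_1\le\eta\sum_{k\ge1}k2^{-k}=2\eta .\qedhere
\]
\end{proof}

\section{Central limit theorems}\label{SecCLT}

We return to the notation of Section \ref{SecIBP}, and put $S^*=B\xi+G$ with $G=(G_{ij})$.

\subsection{The upper bound for convex bodies}

We first show that a very small Gaussian perturbation hardly changes the law of $S$.

\begin{lemma}\label{LemSmooth}
Let $K$ be smooth and isotropic, let $2\le m\le n$, and let $G'$ be an independent standard Gaussian vector in $\R^N$. Then $\tv(S,S+\delta G')\le Cm^2\sqrt n\,\delta^{1/5}$ for every $\delta>0$.
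\end{lemma}

\begin{proof}
Choose a unit vector $\theta$ orthogonal to $X_3,\dots,X_m$, as a measurable function of these points. In the same way, choose a unit vector $\theta'$ orthogonal to $X_2,\dots,X_m$. The field
\[
V(x)=\langle\theta',x\rangle\theta-\langle\theta,x\rangle\theta'
\]
is divergence free, has length at most $4n$ on $K$, and is orthogonal to $x,X_3,\dots,X_m$. Put $z(x)=\langle V(x),X_2\rangle=\langle\theta',x\rangle\langle\theta,X_2\rangle$. For smooth $h$, the derivative of $h(S)$ along $V$ in the variable $X_1$ is $-n^{-1/2}z(X_1)\,\partial_{12}h(S)$.

Let $0<\lambda\le1$ and $\zeta=z/(z^2+\lambda^2)$. Then $|\zeta|\le1/\lambda$ and $|\nabla\zeta|\le2n/\lambda^2$. The divergence theorem for $h(S)\zeta V$, together with the bound on the surface area of $K$, gives
\[
\Bigl|\E\Bigl[\frac{z^2}{z^2+\lambda^2}\,\partial_{12}h(S)\Bigr]\Bigr|\le12\,n^{5/2}\lambda^{-2}\|h\|_\infty .
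\]
One-dimensional marginals have density at most $1$. Integrating first in $X_1$ and then in $X_2$, we get $\E|z(X_1)|^{-1/2}\le C$. Since $\lambda^2/(z^2+\lambda^2)\le(\lambda/|z|)^{1/2}$, it follows that
\[
|\E\,\partial_{12}h(S)|\le12\,n^{5/2}\lambda^{-2}\|h\|_\infty+C\lambda^{1/2}\|\partial_{12}h\|_\infty .
\]

Let $e_{12}$ be the corresponding coordinate vector of $\R^N$. Take $h(s)=\int_0^tf(s+ye_{12})\,dy$ with $f$ smooth and $|f|\le1$, and take $\lambda=n|t|^{2/5}$. We find
\[
\tv(S,S+te_{12})\le C\sqrt n\,|t|^{1/5}.
\]
This also holds, trivially, when $\lambda>1$. The same bound holds for each coordinate. Sum over the coordinates and average over $G'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(i)]
We first prove that
\begin{equation}\label{EqMainH}
d_H(S,S^*)\le C\sqrt{m^3/n}.
\end{equation}
We may assume that $n$ is large and $m\le n^{1/3}$. We may also assume that $K$ is smooth, because the uniform measure on $K$ is a total variation limit of uniform measures on smooth isotropic bodies.

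Take $\P',d,\Lambda,r,r'$ from Proposition \ref{PropIBP}, and let $\Omega=\{\|r\|_\op>\frac18\}$. Each row and each column of $r$ has at most $2m$ non-zero entries. Hence $\|r\|_\op\le2m\max|r_{ef}|$, and Markov's inequality gives
\begin{equation}\label{EqBad}
\P'(\Omega)\le C_qm^3(m/\sqrt n)^q\le C_qn^{1-q/6}.
\end{equation}
Also, $(\E'\|r\|_\hs^4)^{1/2}\le Cm^3/n$.

Put $\delta=n^{-8}$ and $\tilde S=S+\delta G'$. If the matrix $M$ is a square integrable function of the points, Gaussian integration by parts gives
\[
\E'[MG'F(\tilde S,\xi)]=\delta\,\E'[M\nabla_sF(\tilde S,\xi)].
\]
Take $M=\delta I-\delta^{-1}\mathbf 1_\Omega r$, and add \eqref{EqIBP} applied conditionally on $G'$. This shows that $(\tilde S,\xi)$ satisfies \eqref{EqHyp} under $\P'$, with
\[
\tilde d=d-\delta^{-1}\mathbf 1_\Omega\, rG',\qquad \cE=\delta^2I-\Lambda+\mathbf 1_{\Omega^c}\,r,\qquad \cE'=r' .
\]

Here $\|\cE\|_\op\le\frac12$ and $\E'\|\cE\|_\hs^2\le Cm^3/n$. By Cauchy--Schwarz and \eqref{EqBad} with a large fixed $q$, we have $\delta^{-2}\E'[\mathbf 1_\Omega\|r\|_\hs^2]\le C/n$. Thus $\E'|\tilde d|^2\le Cm^2/n$. Proposition \ref{PropEnt} with $\beta^2=2m$ now gives
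\[
H(\tilde S\,\|\,S^*)\le Cm^3/n\qquad\text{under }\P'.
\]
Passing from $\P'$ to $\P$ changes each of the two laws by at most $Cm/n$ in total variation. By Lemma \ref{LemSmooth}, $\tv(S,\tilde S)\le Cm^2/n$ under $\P$. So \eqref{EqHell} and the triangle inequality for $d_H$ give \eqref{EqMainH}.

It remains to pass from squared distances to distances. Let $\epsilon=1/(4\sqrt n)$. Let $\psi$ be an increasing bijection of $\R$ with $\psi(t)=t+\epsilon t^2$ for $t\ge-2\sqrt n$. Then $\Delta_{ij}=\psi^{-1}(S_{ij})$.

Fix $u\in\R$ and put $T=u+G_1$. Comparing the two densities on $(-2\sqrt n,\infty)$, we get
\[
1-d_H^2(\psi^{-1}(T),T)\ge\E\bigl[\sqrt{(1+2x)_+}\;e^y\bigr],\qquad
x=\epsilon T,\quad y=-\tfrac12\epsilon T^2G_1-\tfrac14\epsilon^2T^4 .
\]
On all of $\R$ we have $\sqrt{(1+2x)_+}=1+x+O(x^2)$ and $|\sqrt{(1+2x)_+}-1|\le2|x|$. Since $e^y\ge1+y$, the integrand is at least $1+x+y-C(x^2+|xy|)$. The terms of order $\epsilon$ cancel in expectation, because $\E[T^2G_1]=2u=2\E T$. Thus
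\[
d_H^2(\psi^{-1}(T),T)\le C(1+|u|^5)/n.
\]

Condition on $\xi$, apply this to each coordinate of $S^*$, and use \eqref{EqMom}. With $\psi^{-1}$ acting coordinatewise, we get $d_H^2(\psi^{-1}(S^*),S^*)\le Cm^2/n$. Bijections preserve total variation, so
\begin{equation}\label{EqSqrt}
|\mathsf d(K,m)-\tv(S,S^*)|\le Cm/\sqrt n .
\end{equation}
Together with \eqref{EqMainH}, this proves (i).
\end{proof}

\subsection{The lower bound for convex bodies}

\begin{proof}[Proof of Theorem \ref{ThmMain}(ii) and (iii)]
Suppose first that $6\le m\le n$, and let $k=\lfloor m/2\rfloor$. For $s\in\R^N$ and $i<j\le k$, put
\begin{gather*}
W_{ij}(s)=\tfrac12\bigl(s_{2i-1,2j}+s_{2i,2j-1}-s_{2i-1,2j-1}-s_{2i,2j}\bigr),\\
\tau=\binom k3^{-1/2}\sum_{i<j<l\le k}W_{ij}W_{jl}W_{il}.
\end{gather*}
Each $W_{ij}$ vanishes on the range of $B$. Hence the $W_{ij}(S^*)$ are independent standard Gaussians. So $\tau(S^*)$ is a centred Gaussian polynomial of degree $3$ and variance $1$, and $\|\tau(S^*)\|_4\le C$.

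On the other hand, $W_{ij}(S)=\langle V_i,V_j\rangle/\sqrt n$, where the vectors $V_i=(X_{2i-1}-X_{2i})/\sqrt2$ are independent, isotropic and log-concave. The kernel $h=(W_{12}W_{23}W_{13})(S)$ satisfies
\[
\E[h\mid V_1,V_2]=\frac{W_{12}(S)^2}{\sqrt n},\qquad \E[h\mid V_1]=\frac{|V_1|^2}{n^{3/2}},\qquad \E h=\frac1{\sqrt n}.
\]
Thus $\E\tau(S)=\varepsilon:=\bigl(\binom k3/n\bigr)^{1/2}$.

By \eqref{EqMom}, the Hoeffding components $h_j$ of $h$ satisfy $\|h_j\|_4\le Cn^{-(3-j)/2}$ for $j=1,2,3$. Burkholder's inequality gives $\|\sum_i\zeta_i\|_4^2\le C\sum_i\|\zeta_i\|_4^2$ for martingale differences $\zeta_i$. Applying it $j$ times shows that the sum of $h_j$ over all $j$-subsets of $\{1,\dots,k\}$ has $L^4$-norm at most $Ck^{j/2}\|h_j\|_4$. Since $k\le n$,
\begin{equation}\label{EqTau}
\|\tau(S)-\varepsilon\|_4\le Ck^{-3/2}\sum_{j=1}^3k^{3-j}k^{j/2}n^{-(3-j)/2}\le C .
\end{equation}
Testing with the event $\{\tau>\varepsilon/2\}$, we get
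\begin{equation}\label{EqFar}
\tv(S,S^*)\ge1-Cn/m^3 .
\end{equation}

Suppose now that $6\le m\le n^{1/3}$, so that $\varepsilon\le1$. Let $f,f^*$ be the densities of $S,S^*$ with respect to a common measure. By Cauchy--Schwarz, \eqref{EqTau} and \eqref{EqMainH},
\[
\int\tau^2|f-f^*|\le2\,d_H(S,S^*)\Bigl(\int\tau^4(f+f^*)\Bigr)^{1/2}\le C\varepsilon .
\]
Consequently,
\[
\varepsilon^2=\Bigl(\int\tau(f-f^*)\Bigr)^2\le\int|f-f^*|\int\tau^2|f-f^*|\le C\varepsilon\,\tv(S,S^*).
\]
By \eqref{EqSqrt}, $\mathsf d(K,m)\ge(cm^{3/2}-Cm)/\sqrt n$. This proves (ii) for $C\le m\le n^{1/3}$. Since $\mathsf d(K,m)$ is non-decreasing in $m$, part (ii) follows for larger $m$ as well.

For (iii), use the same monotonicity, and apply \eqref{EqFar} and \eqref{EqSqrt} to $\min\{m,\lfloor n^{2/5}\rfloor\}$ points.
\end{proof}

\subsection{Two points and the boundary}

\begin{proof}[Proof of Theorem \ref{ThmTwo}]
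For uniform points the bound follows from Theorem \ref{ThmMain}(i). The density of $\xi_1+\xi_2+G_{12}$ is at most $1$. So we also have $\P(\Delta_{12}\in I)\le|I|+C/\sqrt n$ for every interval $I$.

For the boundary, write $X_i=e^{-E_i/n}\Theta_i$. Here the $E_i$ are standard exponential, the $\Theta_i$ are cone-distributed, and all four are independent. Let $\Delta^\partial=\sqrt2(|\Theta_1-\Theta_2|-\sqrt{2n})$ and $A=\{|\Theta_1|,|\Theta_2|\le6\sqrt n\}$. Since
\[
\P(|\Theta_1|>6\sqrt n)\,\P(E_1\le1)\le\P(|X_1|>2\sqrt n)\le C/n,
\]
we have $\P(A^c)\le C/n$. On $A$,
\[
|\Delta_{12}-\Delta^\partial|\le9(E_1+E_2)/\sqrt n .
\]
Intersecting with the independent event $\{E_1+E_2\le1\}$ gives
\[
\P(\{\Delta^\partial\in I\}\cap A)\le C(|I|+n^{-1/2})
\]
for every interval $I$. Conditioning on $E_1+E_2$, we conclude that
\begin{align*}
|\P(\Delta_{12}\le t)-\P(\Delta^\partial\le t)|
&\le\P(A^c)+\P\Bigl(\Bigl\{|\Delta^\partial-t|\le\frac{9(E_1+E_2)}{\sqrt n}\Bigr\}\cap A\Bigr)\\
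&\le\frac C{\sqrt n}.
\end{align*}

It is now clear that $\xi_1\overset d\to N(0,s^2)$ implies $\Delta\overset d\to N(0,1+2s^2)$. Conversely, suppose that $\Delta$ has a Gaussian limit. By \eqref{EqMom}, the laws of $\xi_1$ are tight and their limit points $\nu$ are centred. For each of them, $\nu*\nu*N(0,1)$ equals that Gaussian limit. Cram\'er's decomposition theorem gives $\nu=N(0,s^2)$, with $s\ge0$ determined by the limit.
\end{proof}

\subsection{CLT for $l_p^n$-balls}

It remains to approximate the radial variable, uniformly in $p$.

\begin{lemma}\label{LemRadial}
Let $Y$ be uniform in $B_p^n$, with covariance $\lambda I$. Put $X=Y/\sqrt\lambda$ and $\alpha=n^{1/p}(\lambda/\E g^2)^{1/2}$. Then $|\log\alpha|\le C/n$. Moreover, $\xi(X)$ can be coupled with a variable $\zeta\sim N(0,s_p^2)$ so that $\E|\xi(X)-\zeta|\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Let $W$ be any isotropic log-concave vector in $\R^n$ and put $Q=|W|^2/n$. Write $\log_-t=\max\{-\log t,0\}$. Then
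\[
0\le Q-1-\log Q\le C(Q-1)^2(1+\log_-Q).
\]
By convexity, $\log_-Q\le\frac1n\sum_i\log_-W_i^2$. The right side is bounded in $L^2$, because the marginal densities are at most $1$. With \eqref{EqMom}, this gives
\begin{equation}\label{EqLog}
\bigl\|\sqrt n\log(|W|/\sqrt n)-\xi(W)\bigr\|_1\le C/\sqrt n .
\end{equation}

Let $p<\infty$. Take $W=(g_1,\dots,g_n)/\sqrt{\E g^2}$ and $V=\frac1n\sum_i|g_i|^p$. By Lemma \ref{LemSZ} we may assume that $\alpha|X|=U^{1/n}|W|V^{-1/p}$. The variable $V$ has a gamma law with mean $1$ and shape $n/p$. The standard bound $\log t-\Gamma'(t)/\Gamma(t)\le1/t$ for the gamma function gives $\E(V-1-\log V)\le p/n$, and the integrand is non-negative. Take logarithms and apply \eqref{EqLog} to $X$ and to $W$:
\begin{equation}\label{EqLin}
\Bigl\|\sqrt n\log\alpha+\xi(X)-\frac1{\sqrt n}\sum_{i=1}^n\phi_p(g_i)\Bigr\|_1\le\frac C{\sqrt n},
\end{equation}
where
\[
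\phi_p(x)=\frac12\Bigl(\frac{x^2}{\E g^2}-1\Bigr)-\frac{|x|^p-1}p .
\]
For $p=\infty$ we omit the last term of $\phi_p$, and the left side of \eqref{EqLin} is zero.

Since $\xi(X)$ and $\phi_p(g)$ are centred, \eqref{EqLin} gives $|\log\alpha|\le C/n$. The identities $\Var|g|^p=p$ and $\E|g|^{p+2}=3\E g^2$ give $\Var\phi_p(g)=s_p^2$.

If $p=2$, then $\phi_p=0$ and we are done. Otherwise, the mean central limit theorem \cite{Go} couples $n^{-1/2}\sum_i\phi_p(g_i)$ with $\zeta$ at $L^1$-distance at most $\E|\phi_p(g)|^3/(s_p^2\sqrt n)$. So it suffices to show that $\E|\phi_p(g)|^3\le Cs_p^2$.

The third moments are uniformly bounded, because $g$ is log-concave and $|g|^p/p$ has a standard gamma law of shape $1/p\le1$. The function $p\mapsto s_p$ is continuous on $[1,\infty]$. It is positive for $p\ne2$, since $\phi_p$ is then non-constant. This proves the bound outside any neighbourhood of $p=2$.

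As $p\to2$, the quotient $\phi_p(x)/(p-2)$ is dominated by $C(1+|x|^3)$. It converges to a non-zero function of the form $a_0+a_1x^2-\frac12x^2\log|x|$. By dominated convergence, $s_p^2\ge c(p-2)^2$ and $\E|\phi_p(g)|^3\le C|p-2|^3$ near $p=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLp}]
Consider the isotropic body $K=\lambda^{-1/2}B_p^n$ and the points $X_i=Y_i/\sqrt\lambda$. By the definitions,
\begin{equation}\label{EqAffine}
\frac{2\sqrt n}{c_p}(D_{ij}-c_p)=\alpha\Delta_{ij}+2\sqrt n(\alpha-1).
\end{equation}
Couple each $\xi_i$ with $\zeta_i\sim N(0,s_p^2)$ as in Lemma \ref{LemRadial}, independently over $i$ and independently of $G$. Put $\mathcal G=B\zeta+G$. Since $\tv(x+G,y+G)\le|x-y|$,
\[
\tv(S^*,\mathcal G)\le\E|B(\xi-\zeta)|\le\sqrt{2m}\sum_{i=1}^m\E|\xi_i-\zeta_i|\le C\sqrt{m^3/n}.
\]
The centred Gaussian vector $\mathcal G$ has covariance at least $I$, and $|\alpha-1|\le C/n$. Hence the affine map in \eqref{EqAffine} changes its law by at most
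\[
C\sqrt N\,(1+\sqrt n)\,|\alpha-1|\le Cm/\sqrt n
\]
in total variation. Part (i) now follows from Theorem \ref{ThmMain}(i).

For part (ii), use Theorem \ref{ThmTwo} and the same two comparisons with $m=2$. The identity \eqref{EqAffine} also holds for boundary points, and $\frac{c_p}2\mathcal G\sim N(0,\sigma_p^2)$ when $m=2$.
\end{proof}

\end{document}
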